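\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Def}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\done}{\hfill$\Box$}

\begin{document}
\title{The Giant Iteration in Minimum-Energy Transmission of Random Non-FIFO Packets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimum-energy scheduler for packets with arbitrary arrival instants and deadlines works in iterations, each of which assigns one rate to a group of packets. We ask how large these iterations are under random traffic. Arrivals are Poisson of unit rate, sizes are exponential, and life times are independent with tail asymptotic to $\kappa x^{-\gamma}$. We first show that the stationary optimal rate is bounded away from zero exactly when $\gamma<1$, or $\gamma=1$ and $\kappa>1$. This follows from a criterion valid for every life time distribution. For the packets whose life times lie in a long horizon $[0,T)$, we then show that one iteration occupies a positive fraction of the horizon exactly when $\gamma<1/2$. In that regime the giant iteration is unique, and the next largest ones have durations of order $T^{2\gamma}$ with an explicit Poisson limit. If the late packets are kept and their deadlines are cut at $T$, the giant iteration breaks into pieces with the Poisson--Dirichlet law.
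\end{abstract}

\section{Introduction}
Transmission power is a convex function of the rate, so an energy-efficient transmitter keeps its rate as even as the deadlines allow. For a common deadline, the optimal policy is the lazy scheduler of \cite{UPE}. For First-In-First-Out (FIFO) packets, it is the taut string of \cite{ZM}. Zhou and Liu \cite{ZL} treat non-FIFO packets, whose life times may be nested. Their scheduler, which coincides with the speed scaling algorithm of Yao, Demers and Shenker \cite{YDS}, repeatedly selects the densest sub-interval, serves its packets at one rate, and removes it from the time axis. An iteration may contain a single packet or all of them, and the analysis in \cite{ZL} does not say what is typical.

Several lines of work bear on random traffic. The taut string around a Brownian path, which models a fixed delay allowance, is studied in \cite{LS,Sch}. Kruk \emph{et al.} \cite{KLRS} find the heavy-traffic loss of a constant-rate earliest-deadline-first queue with bounded life times, and \cite{NFW} optimizes distributed policies for random jobs with deadlines. Hajek \cite{Haj} constructs balanced loads in infinite networks as monotone limits, and we borrow this construction. To our knowledge, the sizes of the iterations of the optimal non-FIFO scheduler have not been studied.

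In this paper we ask whether \emph{a single iteration can carry a fixed fraction of a long random data flow}. This would mean that far-apart packets share exactly the same rate, while other packets between them are sent faster. We take Poisson arrivals, exponential sizes and independent life times. Theorem~\ref{floor} determines, for every life time distribution, whether the stationary optimal rate has a positive floor. For life times with tail asymptotic to $\kappa x^{-\gamma}$, Theorems~\ref{plateau} and~\ref{giant} show that a giant iteration exists exactly when $\gamma<1/2$. For $\gamma<1/2$, Theorems~\ref{giant} and~\ref{stop} give the limit laws of the largest iterations under two ways of ending the session. The floor and the giant iteration are non-FIFO effects: FIFO traffic in this model has a constant life time, and then neither occurs.

Both thresholds have relatives elsewhere. The tail $1/x$ is critical for random covering \cite{She} and for transience of the M/G/$\infty$ queue \cite{Pop}. The exponent $1/2$ reflects the Imry--Ma comparison between a boundary cost and a random fluctuation \cite{IM,AW}. The closest result we know is due to Lacoin \cite{Lac}. Under suitable assumptions, he shows that disordered pinning with jump weights of order $\exp(-n^\zeta)$ has a first-order transition exactly when $\zeta>1/2$. Theorem~\ref{plateau} is its scheduling counterpart, with $\zeta=1-\gamma$, and the use of a perturbation of the disorder in its negative part comes from this literature. Its positive part rests on a different argument, a variance bound for the optimal backlog. Theorems~\ref{floor}, \ref{giant} and~\ref{stop} have no counterpart in \cite{Lac}. The last two reduce the scheduler to the convex minorant of Brownian motion, whose law is known \cite{Gro,Sui,PU}.

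\section{System Model}
\subsection{Data Flow Model}
A packet is a triple $(a,L,B)$ with arrival instant $a$, deadline $d=a+L$, life time $[a,d)$ and size $B$. The arrival instants form a Poisson process of rate $1$ on $\mathbb{R}$. The sizes are exponential with mean $1$, the lengths $L$ have a common distribution on $(0,\infty)$, and all these variables are independent. The two normalizations only fix the units. Put
\[
\bar F(x)=\Pb(L>x),\qquad m(x)=\E\min(L,x)=\int_0^x\bar F(y)\,dy .
\]
The function $m$ is concave and $m(x)=o(x)$. Our main example is
\begin{equation}\label{tail}
\bar F(x)\sim\kappa x^{-\gamma},\qquad \kappa,\gamma>0,
\end{equation}
for which $m(x)\sim\kappa x^{1-\gamma}/(1-\gamma)$ when $\gamma<1$.

The deadlines also form a Poisson process of rate $1$. Hence arrivals and deadlines cut the line into a locally finite family of \emph{epochs}. Reversing time exchanges arrivals with deadlines and preserves the law of the traffic.

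\begin{Def}
For a bounded interval $J=[s,t)$, let $\cH(J)$ be the set of packets whose life time lies in $J$. Let $V(J)$ be the total size of the packets arriving in $J$, and let $C(J)$ be the total size of those among them with $d>t$.
\end{Def}
Thus $\cH(J)$ has total size $V(J)-C(J)$, and $\E C(J)=m(|J|)$.

\subsection{Transmission Model}
Sending at rate $x$ takes power $f(x)$, where $f$ is increasing and strictly convex with $f(0)=0$. For a finite set $\cP$ of packets, Algorithm~1 of \cite{ZL} produces a minimum-energy preemptive schedule, which does not depend on $f$. We write $r_\cP(t)$ for its rate at time $t$, and $r_J$ for $r_{\cH(J)}$. We use the following facts \cite[Lemmas 1--4, Theorem 2]{ZL}, \cite{YDS}.
\begin{itemize}
\item[(O1)] Each packet is sent at a constant rate. The link rate $r_\cP(t)$ is the largest rate of a packet whose life time contains $t$, and is $0$ if there is none.
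\item[(O2)] Each iteration assigns one rate to an interval from which the time used by earlier iterations has been removed. Successive rates do not increase.
\end{itemize}
By (O1), for $\lambda>0$ the packets sent during $\{r_\cP>\lambda\}$ are exactly those whose life time lies in this set. The same holds for $\{r_\cP\ge\lambda\}$. By (O2), an iteration of rate $\lambda$ lies in one connected component of $\{r_\cP\ge\lambda\}$.

\begin{Lem}\label{basic}
(1) If $\cP\subseteq\cP'$, then $r_\cP\le r_{\cP'}$.

(2) Let $\lambda>0$, and let $J$ be a component of $\{r_\cP>\lambda\}$ or of $\{r_\cP\ge\lambda\}$. Deleting the packets whose life time is not inside $J$ does not change the rate on $J$.
\end{Lem}
Proof: See Appendix~\ref{Abasic}.\done

\subsection{Problem Formulation}
Let $I=[0,T)$. There are two natural ways to make a finite instance.
\begin{Def}
The \emph{inner instance} is $\cH(I)$, with rate $r_I$. The \emph{hard-stop instance} consists of all packets arriving in $I$, with deadlines $\min(d,T)$; its rate is denoted by $\hat r$. The \emph{duration} of an iteration is the time spent sending its packets. The ranked durations in the two instances are $D_1\ge D_2\ge\cdots$ and $\hat D_1\ge\hat D_2\ge\cdots$, padded with zeros.
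\end{Def}
The two instances differ by only $m(T)=o(T)$ packets on average. We want the behavior of their durations as $T\to\infty$.

\begin{Def}
The \emph{stationary rate} is the increasing limit $r(t)=\lim_{J\uparrow\mathbb{R}}r_J(t)$. Its \emph{floor} is $\lambda_0=\operatorname{ess\,inf}r(0)$. The \emph{plateau} is $\cA=\{t:r(t)=\lambda_0\}$, and $p=\Pb(0\in\cA)$.
\end{Def}

\begin{Lem}\label{stat}
(1) The process $r$ is stationary, ergodic and constant on each epoch, with $\E r(0)=1$. Moreover,
\begin{equation}\label{approx}
\E\int_0^\ell(r-r_{[0,\ell)})=m(\ell),\qquad
\E\big[r(0)-r_{[-\ell,\ell)}(0)\big]\le \frac{m(\ell)}{\ell}.
\end{equation}

(2) If $\lambda>0$ and $J$ is a bounded component of $\{r>\lambda\}$, then $r=r_J$ on $J$.

(3) For fixed $J$, the law of $r_J(0)$ has no atom in $(0,\infty)$. In both instances, distinct iterations have distinct rates almost surely.
\end{Lem}
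Proof: See Appendix~\ref{Abasic}.\done

So the duration of an iteration is the measure of a level set of the rate. Also, $r(0)=0$ exactly when no life time contains $0$, which has probability $e^{-\E L}$.

Below, $c$ is a positive constant that may change from line to line and may depend on the life time distribution and on fixed parameters. An error is $o_P(g)$ \emph{uniformly} if the supremum of its absolute value divided by $g$ tends to $0$ in probability. ``With high probability'' means with probability tending to $1$.

\section{The Optimal Off-line Policy under Random Traffic}
\subsection{The Floor and the Plateau}
Packets with long life times are sent where the rate is lowest. The first theorem says when they suffice to fill every lull in the traffic.

\begin{Theo}\label{floor}
For every life time distribution,
\[
\lambda_0>0\quad\Longleftrightarrow\quad\liminf_{x\to\infty}\frac{m(x)}{\ln x}>1 .
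\]
Under \eqref{tail}, this holds exactly when $\gamma<1$, or $\gamma=1$ and $\kappa>1$.
\end{Theo}
Proof: See Appendix~\ref{Afloor}.\done

A positive floor need not be attained. To decide when it is, we study the change in the transmitter's backlog over an interval,
\[
X(J)=V(J)-\int_J r .
\]
Although $r$ depends on arbitrarily distant packets, $X$ fluctuates no more than a random walk.

\begin{Lem}\label{diffusive}
For every life time distribution and every $\ell>0$, $\E\sup_{0\le s\le\ell}X([0,s))^2\le24\ell$.
\end{Lem}
Proof: See Appendix~\ref{Aplateau}.\done

\begin{Theo}\label{plateau}
(1) If $\int_1^\infty m(x)^{-2}dx<\infty$, then $p>0$ and $\lambda_0>0$.

(2) If $\liminf_{x\to\infty}m(x)/\sqrt x<\infty$, then $r(0)$ has no atom in $(0,\infty)$, and both $D_1/T$ and $\hat D_1/T$ tend to $0$ in probability.

Under \eqref{tail}, part (1) applies when $\gamma<1/2$ and part (2) applies when $\gamma\ge1/2$.
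\end{Theo}
Proof: See Appendix~\ref{Aplateau}.\done

\subsection{Rates Close to the Floor}
In this subsection we assume \eqref{tail} with $\gamma<1/2$. The plateau tells us that many packets of a finite instance have nearly equal rates. To find which rates are exactly equal, we need finer estimates. Put
\[
Y_\lambda(J)=V(J)-\int_J\max(r_J,\lambda),\qquad Y=Y_{\lambda_0}.
\]
These quantities depend only on the packets arriving in $J$, and
\begin{equation}\label{CY}
C(J)-Y(J)=\int_J(\lambda_0-r_J)^+ .
\end{equation}

\begin{Def}
A \emph{burst} is a component of $\{r>\lambda_0\}$, and its \emph{data} is the integral of $r$ over it. An interval $J$ is \emph{$\lambda$-saturated} if $r_J\ge\lambda$ throughout $J$. It is \emph{$\eta$-irregular} if $|Y(J)|$ or $|C(J)-m(|J|)|$ exceeds $\eta\,m(|J|)$. Let $\cB(\delta,R)$ be the set of points of $\cA$ that lie in a $(\lambda_0-\delta)$-saturated interval of length at most $R$.
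\end{Def}
By Lemma~\ref{basic}, the components of $\{r_J>\lambda\}$ and $\{r_J\ge\lambda\}$ are $\lambda$-saturated. Since $p>0$, all bursts are bounded. Lemma~\ref{stat}(2) therefore gives, for $J=[s,t)$,
\begin{equation}\label{edge}
\max(r_J,\lambda_0)=r\quad\text{on $J$, outside the bursts that contain $s$ or $t$.}
\end{equation}

\begin{Lem}\label{regular}
(1) For all $\eta,q>0$ and $\ell\ge1$, the probability that an $\eta$-irregular interval of length at least $\ell$ meets $[0,1]$ is at most $c\,\ell^{-q}$.

(2) The largest length and the largest data of a burst meeting $[0,1]$ have finite moments of all orders.

(3) If $\delta\downarrow0$ and $R=R(\delta)$ satisfies $\delta\le m(R)/(4R)$, then $\Pb(0\in\cB(\delta,R))\to0$.
\end{Lem}

\begin{Lem}\label{clt}
There is a finite constant $\sigma\ge\lambda_0p$ such that, as $\ell\to\infty$, the process $x\mapsto X([0,\ell x))/(\sigma\sqrt\ell)$ converges in law, locally uniformly, to a standard Brownian motion.
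\end{Lem}

\begin{Lem}\label{linear}
Fix $K$, and let $\ell\to\infty$ with $\ell\le R=o(\ell^{1/(2\gamma)})$. Uniformly in $0\le s\le R$ and $|\lambda-\lambda_0|\le K/\sqrt\ell$,
\begin{align}
\big|\{t\in[0,s):r_{[0,s)}(t)\le\lambda\}\big|&=ps+o_P(s+\ell),\label{lin1}\\
Y_\lambda([0,s))&=X([0,s))+(\lambda_0-\lambda)ps+o_P\big((s+\ell)/\sqrt\ell\big).\label{lin2}
\end{align}
\end{Lem}
Proofs: See Appendix~\ref{Aregular}.\done

\subsection{The Iterations of the Optimal Scheduler}
We can now describe the largest iterations. Write $Q$ for the tail function of the standard Gaussian law. Sequences converge in the sense of finite-dimensional distributions.

\begin{Theo}\label{giant}
Assume \eqref{tail} with $\gamma<1/2$, and consider the inner instance as $T\to\infty$.

(1) $D_1/T\to p$ in probability. The rate of this iteration is
\[
\lambda_0-(1+o_P(1))\frac{m(T)}{pT},
\]
so it carries a fraction $\lambda_0p+o_P(1)$ of all the data.

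(2) Let $b=\big(\sigma(1-\gamma)/(\gamma\kappa)\big)^2\,T^{2\gamma}$. Then $(D_2,D_3,\dots)/(pb)$ converges in law to the ranked points of a Poisson process on $(0,\infty)$ with intensity
\[
\frac{2Q(\sqrt x)}{x}\,dx .
\]
\end{Theo}
Proof: See Appendix~\ref{Agiant}.\done

The iterations in part (2) lie at the two ends of the horizon and are selected after the giant one. The next theorem shows that the $o(T)$ packets omitted from the inner instance decide whether the giant iteration stays in one piece.

\begin{Theo}\label{stop}
Assume \eqref{tail} with $\gamma<1/2$, and consider the hard-stop instance as $T\to\infty$. Then $(\hat D_1,\hat D_2,\dots)/(pT)$ converges to the Poisson--Dirichlet law with parameter $1$. This is the law of the decreasing rearrangement of
\[
U_1,\quad(1-U_1)U_2,\quad(1-U_1)(1-U_2)U_3,\ \dots,
\]
where the $U_i$ are independent and uniform on $[0,1]$.
\end{Theo}
Proof: See Appendix~\ref{Astop}.\done

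\section{Conclusion}
For Poisson arrivals, exponential sizes and independent life times with a power tail, the optimal non-FIFO schedule changes character twice. Its rate acquires a positive floor at tail exponent $1$, and it spends a positive fraction of the time on that floor below exponent $1/2$. In the latter regime we found the limit laws of the largest iterations for two boundary conditions. These laws depend on the life time distribution only through their scale. We have not obtained closed forms for $\lambda_0$, $p$ and $\sigma$, nor the exact order of $D_1$ when $\gamma\ge1/2$.

\appendices
\section{Proofs of Lemmas \ref{basic} and \ref{stat}}\label{Abasic}
\emph{Lemma~\ref{basic}.} Fix $\lambda>0$, and let $S=\{r_\cP>\lambda\}$ and $S'=\{r_{\cP'}>\lambda\}$. Consider a packet that the first schedule sends at some time in $S\setminus S'$. Its life time lies in $S$ but not in $S'$, so the second schedule sends all of it in $S\setminus S'$. Hence $\int_{S\setminus S'}r_\cP\le\int_{S\setminus S'}r_{\cP'}$, which forces $S\setminus S'$ to be empty. This proves (1).

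The argument uses only (O1). With $\cP=\cP'$, it shows that all feasible schedules satisfying (O1) have the same rate function. The restriction of the schedule to $J$ is such a schedule for the packets with life time in $J$. This proves (2).\done

\emph{Lemma~\ref{stat}.} Each $r_J$ is constant on epochs, and so is $r$. The process $r$ is a translation-covariant function of a marked Poisson process, so it is stationary and ergodic. We have $\E\int r_{[0,\ell)}=\ell-m(\ell)$. By monotonicity, for $2h<\ell$,
\[
(\ell-2h)\,\E r_{[-h,h)}(0)\le\ell-m(\ell)\le\ell\,\E r(0).
\]
Letting $\ell\to\infty$ and then $h\to\infty$ gives $\E r(0)=1$, and hence the equality in \eqref{approx}. The inequality follows because $[t-\ell,t+\ell)\supseteq[0,\ell)$ for $t\in[0,\ell)$.

A bounded component $J$ of $\{r>\lambda\}$ consists of finitely many epochs. It is therefore a component of $\{r_{J'}>\lambda\}$ for all large $J'$, and Lemma~\ref{basic}(2) gives (2).

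For (3), condition on all arrivals and deadlines. The rate of an iteration is the total size of a nonempty set of packets divided by the length of a union of epochs. There are finitely many such expressions. Each has a continuous law, and two with disjoint packet sets are independent.\done

\section{Proof of Theorem \ref{floor}}\label{Afloor}
For $\lambda>0$ and $J=[0,\ell)$, let $U_\ell=\int_J(\lambda-r_J)^+$ and $\Psi=\E(\lambda-r(0))^+$. Then $\lambda\le\lambda_0$ exactly when $\Psi=0$. By \eqref{approx},
\begin{equation}\label{slack}
\ell\Psi\le\E U_\ell\le\ell\Psi+m(\ell).
\end{equation}

\emph{Sufficiency.} Suppose that $\liminf m(x)/\ln x>1$. Choose $\theta$ so large that $\rho=\theta/(1+\theta)$ satisfies $\sum_ne^{-\rho m(n)}<\infty$. Choose an integer $h\ge1$ with
\[
\sum_{n\ge h}e^{1-\rho(m(n)-1)}\le\tfrac12,
\]
and set $\lambda=1/(\theta h)$. Let $\ell$ be an integer and let $S=\{t\in J:r_J(t)\le\lambda\}$. By (O1), $U_\ell$ equals $\lambda|S|$ minus the total size of the packets of $\cH(J)$ whose life time meets $S$.

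Among the integers $n$ for which $S$ meets $[n,n+1)$, let $n_1$ be the first, and let $n_{i+1}$ be the first that is at least $n_i+h$. If this produces $k$ integers, then $|S|\le kh$. For $i\ge2$, let $\xi_i$ be the total size of the packets with $a\in[n_{i-1},n_i)$ and $d\ge n_i+1$. Their life times meet $S$, and those outside $\cH(J)$ are counted in $C(J)$. Therefore
\[
\theta U_\ell\le\theta C(J)+M,\qquad M=\max\Big(k-\theta\sum_{i=2}^k\xi_i\Big).
\]
The maximum is over all integer sequences in $J$ with gaps at least $h$, including the empty one.

For a fixed sequence, the $\xi_i$ are independent compound Poisson variables. The mean number of packets in $\xi_i$ is at least $m(n_i-n_{i-1})-1$, so
\[
\E e^{-\theta\xi_i}\le e^{-\rho(m(n_i-n_{i-1})-1)} .
\]
Summing over sequences gives $\E e^M\le1+e\ell\sum_{k\ge1}2^{1-k}=1+2e\ell$. By Jensen's inequality, $\E U_\ell\le m(\ell)+\theta^{-1}\ln(1+2e\ell)=o(\ell)$. Hence $\Psi=0$ and $\lambda_0\ge\lambda$.

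\emph{Necessity.} Suppose that $\lambda=\lambda_0>0$ and $\liminf m(x)/\ln x\le1$. Since $\Pb(r(0)=0)=0$, we have $\E L=\infty$, so $m(x)\to\infty$. Set $\eta=e^{-1-4/\lambda}$, and let $\ell\to\infty$ along values with $\mu:=m(\ell)\le(1+\eta)\ln\ell$. Put $k=\lfloor\eta\mu\rfloor$ and $y=4k/\lambda$.

Fix $t\in[0,\ell-y]$. The number of packets counted in $C([0,t))$ is Poisson with mean at most $\mu$. It is at most $k$ with probability at least $e^{-\mu}\mu^k/k!\ge e^{-\mu}\eta^{-k}$. Given this, their total size is at most $2k$ with probability at least $1/2$. Independently, nothing arrives in $[t,t+y)$ with probability $e^{-y}$. So, with probability at least $\frac12e^{k-\mu}$,
\[
\int_t^{t+y}(\lambda-r_J)^+\ge\lambda y-2k=2k .
\]
Adding over disjoint intervals gives
\[
\E U_\ell\ge\lfloor\ell/y\rfloor\,k\,e^{k-\mu}\ge c\,\ell\,e^{-(1-\eta)\mu}\ge c\,\ell^{\eta^2}.
\]
But \eqref{slack} gives $\E U_\ell\le\mu=O(\ln\ell)$, a contradiction.\done

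\section{Proofs of Lemma \ref{diffusive} and Theorem \ref{plateau}}\label{Aplateau}
We use three published inequalities.
\begin{itemize}
\item If $Z$ is an integrable function of a Poisson process of intensity $\nu$, then $\Var Z\le\E\int(\nabla_zZ)^2\nu(dz)$, where $\nabla_zZ$ is the change caused by adding the point $z$ \cite[Ch.~18]{LP}.
\item Increasing square-integrable functions of a Poisson process have nonnegative covariance \cite[Ch.~20]{LP}. Hence any finite family of them is associated.
\item Partial sums $S_k$ of centered, square-integrable, associated variables satisfy $\E(\max_{k\le n}S_k)^2\le\Var S_n$ \cite[Theorem 2]{NW}.
\end{itemize}

\emph{Lemma~\ref{diffusive}.} Adding a packet $z=(a,L,B)$ increases $r_J$ pointwise, and increases its integral by $B$ when $J$ is large. By Fatou's lemma, $\nabla_zr\ge0$ and $\int\nabla_zr\le B$. Stationarity then gives, for each $t$, $L$ and $B$,
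\[
\int\E\nabla_{(a,L,B)}r(t)\,da=\E\int\nabla_{(0,L,B)}r(u)\,du\le B .
\]
Let $Z_s=\int_0^sr$. Since $(\nabla_zZ_\ell)^2\le B\,\nabla_zZ_\ell$, the first inequality above yields $\Var Z_\ell\le\ell\,\E B^2=2\ell$.

The increments of $Z$ are associated by Lemma~\ref{basic}(1), and so are their negatives. Applying the maximal inequality to both on finer and finer grids gives $\E\sup_{s\le\ell}(Z_s-s)^2\le4\ell$. Doob's inequality gives $\E\sup_{s\le\ell}(V([0,s))-s)^2\le8\ell$. The lemma follows.\done

\emph{Theorem~\ref{plateau}(1).} Call an interval $J$ \emph{isolated} if $X(J)=C(J)$. By Lemma~\ref{stat}(2), every bounded component of $\{r>\lambda\}$ is isolated, whatever $\lambda>0$ is.

Let $\ell$ be a large integer, and let $J=[s,t)$ contain $0$ with $\ell<|J|\le2\ell$. If $t\in(n,n+1]$, then $C(J)$ includes all packets with $a\in[n+1-\ell,n)$ and $d>n+1$. Their total size is compound Poisson with mean $m(\ell)-m(1)$, which tends to infinity. By a Chernoff bound, $C(J)\ge m(\ell)/2$ for all such $J$, except with probability at most $2\ell e^{-cm(\ell)}$. Together with Lemma~\ref{diffusive}, this gives
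\[
\Pb\big(\text{some isolated $J\ni0$ has }\ell<|J|\le2\ell\big)\le c\,\ell/m(\ell)^2 .
\]
By hypothesis, these bounds are summable over $\ell=2^k$. So almost surely the isolated intervals containing $0$ have bounded length.

Suppose that $p=0$. Then almost surely $r>\lambda_0$ on every epoch. The component of $\{r>\lambda_0+1/n\}$ containing $0$ therefore exists for large $n$, and its length tends to infinity. Each of these components is bounded, by ergodicity and the definition of $\lambda_0$, and so is isolated. This is a contradiction. Thus $p>0$. Finally, $\Pb(r(0)=0)=e^{-\E L}=0$, so $\lambda_0>0$.

\emph{Theorem~\ref{plateau}(2).} Take $\ell_k\uparrow\infty$ with $m(\ell_k)\le c_0\sqrt{\ell_k}$. Suppose that $\Pb(r(0)=\lambda)=\alpha>0$ for some $\lambda>0$. Set
\[
\rho_k=r_{[-\ell_k,\ell_k)}(0),\qquad K=2c_0/(\lambda\alpha),\qquad\delta_k=K/\sqrt{\ell_k},
\]
and assume that $\delta_k\le1/4$. By \eqref{approx} and Markov's inequality,
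\[
\Pb\big(\lambda(1-\delta_k)<\rho_k\le\lambda\big)\ge\alpha/2 .
\]
Dividing the sizes of the packets arriving in $[-\ell_k,\ell_k)$ by $1-\delta_k$ divides $\rho_k$ by the same number. The new law has density $\Lambda_k=\prod(1-\delta_k)e^{\delta_kB}$, with the product over these packets, and
\[
\E\Lambda_k^2=\exp\Big(\frac{2\ell_k\delta_k^2}{1-2\delta_k}\Big)\le e^{4K^2}.
\]
The event $F_k=\{\lambda<\rho_k\le\lambda/(1-\delta_k)\}$ thus satisfies $\E[\Lambda_k;F_k]\ge\alpha/2$. By Cauchy--Schwarz, $\Pb(F_k)\ge\alpha^2e^{-4K^2}/4$. However, $\rho_k$ is nondecreasing and $\delta_k\to0$, so only finitely many $F_k$ can occur. Hence $\Pb(F_k)\to0$, a contradiction.

Now let $g$ be $r_I$ or $\hat r$. Since $\hat r\ge r_I$ and $\int(\hat r-r_I)=C(I)$, we have $\E\int_I|g-r|\le2m(T)$. Also, $g>0$ implies $r>0$. For all $\lambda,\varepsilon>0$,
\[
|\{g=\lambda\}|\le\big|\{t\in I:r(t)>0,\ |r(t)-\lambda|\le\varepsilon\}\big|+\varepsilon^{-1}\int_I|g-r| .
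\]
By the ergodic Glivenko--Cantelli theorem, the supremum over $\lambda$ of the right side is at most
\[
T\sup_\lambda\Pb\big(r(0)>0,\ |r(0)-\lambda|\le\varepsilon\big)+o_P(T).
\]
The last supremum tends to $0$ with $\varepsilon$, since there is no positive atom.\done

\section{Proofs of Lemmas \ref{regular}, \ref{clt} and \ref{linear}}\label{Aregular}
\emph{Lemma~\ref{regular}.} Let $|J|\ge1$. Adding a packet of size $B$ changes each of $Y(J)$ and $C(J)$ by an amount in $[0,B]$. Reveal the arrivals in $J$ one unit interval at a time. The resulting martingale differences have uniformly bounded moments of every order. Burkholder's inequality gives, for each $q\ge2$,
\[
\|Y(J)-\E Y(J)\|_q+\|C(J)-m(|J|)\|_q\le c\sqrt{|J|}.
\]
By \eqref{edge}, $Y(J)-X(J)$ lies between $0$ and the total data of the bursts at the two ends of $J$. This bound is tight uniformly in $J$. With Lemma~\ref{diffusive}, it shows that $|Y(J)|\le c\sqrt{|J|}$ with probability at least $1/2$. By Chebyshev's inequality, $|\E Y(J)|\le c\sqrt{|J|}$, and therefore
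\begin{equation}\label{moments}
\|Y(J)\|_q+\|C(J)-m(|J|)\|_q\le c\sqrt{|J|}.
\end{equation}

Since $\sqrt n/m(n)=O(n^{\gamma-1/2})$, a fixed interval of length $n$ is $(\eta/2)$-irregular with probability decaying faster than every power of $n$. Round the endpoints of an arbitrary interval outward to integers. This changes $m(|J|)$ by at most $2$. It changes $Y$ and $C$ by at most $2\lambda_0$ plus the total size of the packets with an arrival or a deadline in the two end cells, and this total has an exponential tail. Only $O(n)$ integer intervals of length $n$ meet $[0,1]$. A union bound over them and over $n\ge\ell$ proves (1).

A burst has $C(J)=Y(J)$ by \eqref{CY}, so it is $\frac13$-irregular. Thus the largest length $\Gamma$ of a burst meeting $[0,1]$ has all moments. The data of such a burst is at most $V([-\Gamma,1+\Gamma))$, which then has all moments by Cauchy--Schwarz. This proves (2).

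If $J$ is $(\lambda_0-\delta)$-saturated and $|J|\le R$, then \eqref{CY} and concavity give $C(J)-Y(J)\le\delta|J|\le m(|J|)/4$. So $J$ is $\frac13$-irregular. Separating the cases $|J|>h$ and $|J|\le h$, we get
\[
\Pb(0\in\cB(\delta,R))\le c/h+\Pb\big(\lambda_0-\delta\le r_{[-h,h)}(0)\le\lambda_0\big).
\]
Let $\delta\to0$, using Lemma~\ref{stat}(3), and then let $h\to\infty$. This proves (3).\done

We record two consequences of part (2). First, $\|X(J)-Y(J)\|_q$ is bounded uniformly in $J$ for every $q$. Second, for every $\varepsilon>0$, the largest length and data of a burst meeting $[0,x]$ are $o_P(x^\varepsilon)$.

\emph{Lemma~\ref{clt}.} By \eqref{moments}, $\|X(J)\|_4\le c\sqrt{|J|}$ for $|J|\ge1$. The oscillation of $s\mapsto X([0,s))$ on a unit interval $J$ is at most $V(J)+\int_Jr=2V(J)-X(J)$, which has a finite fourth moment. Kolmogorov's criterion now gives tightness, with continuous limits.

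The values of $Y$ on disjoint intervals are independent, and $X-Y$ is bounded in $L^2$. So every limit has independent stationary increments. For the same reason, $v(n)=\Var X([0,n))$ satisfies
\[
v(n+n')\le v(n)+v(n')+c\sqrt{n+n'}.
\]
By the de Bruijn--Erd\H{o}s extension of the subadditive lemma \cite{dBE}, $v(n)/n$ converges to some finite $\sigma^2$. The fourth moment bound and $\E X=0$ identify every limit of $X([0,\ell x))/\sqrt\ell$ as a centered Brownian motion of variance $\sigma^2$.

To bound $\sigma$ from below, let $J=[0,\ell)$ and $\Sigma=\sum_{a\in J}(B-1)$, so that $\E\Sigma=0$ and $\Var\Sigma=\ell$. For Lipschitz $g$, integration by parts gives $\E[(B-1)g(B)]=\E[Bg'(B)]$. Hence $\E[\Sigma\,Y(J)]$ is the expected derivative of $Y(J)$ under a common scaling of all sizes. Almost surely $r_J$ does not take the value $\lambda_0$, so
\[
\E[\Sigma\,Y(J)]=\E\Big[V(J)-\int_Jr_J\mathbf 1_{\{r_J>\lambda_0\}}\Big]
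\ge\ell-\ell\,\E[r(0);r(0)>\lambda_0]=\ell\lambda_0p .
\]
Cauchy--Schwarz gives $\Var Y(J)\ge\ell(\lambda_0p)^2$, and thus $\sigma\ge\lambda_0p$.\done

\emph{Lemma~\ref{linear}.} Fix $\varepsilon>0$. For large $\ell$, \eqref{edge} shows that the set in \eqref{lin1} lies in $\{r\le\lambda_0+\varepsilon\}$, apart from two bursts. By the ergodic theorem, its measure is at most $s\,\Pb(r(0)\le\lambda_0+\varepsilon)+o_P(s+\ell)$ uniformly. Letting $\varepsilon\to0$ gives the upper bound.

The same set contains $[0,s)\cap\cA\setminus\cB$, where $\cB=\cB(K/\sqrt\ell,R)$. The assumption on $R$ gives $\sqrt\ell\,m(R)/R\to\infty$, so Lemma~\ref{regular}(3) applies. By the maximal ergodic inequality,
\[
\Pb\Big(\sup_{s>0}\frac{|\cB\cap[0,s)|}{s}>\varepsilon\Big)\le\frac{\Pb(0\in\cB)}{\varepsilon}\to0 .
\]
The ergodic theorem for $\cA$ now gives the lower bound in \eqref{lin1}.

Finally, with a signed integral when $\lambda>\lambda_0$,
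\[
Y_\lambda(J)-Y(J)=\int_\lambda^{\lambda_0}|\{t\in J:r_J(t)\le u\}|\,du .
\]
Insert \eqref{lin1}, and note that $Y([0,s))-X([0,s))=o_P(\sqrt\ell)$ uniformly in $s\le R$ by the bound on bursts. This gives \eqref{lin2}.\done

\section{Proof of Theorem \ref{giant}}\label{Agiant}
Let $\beta$ be a standard Brownian motion. We use the following facts about the linear pieces, or faces, of its greatest convex minorant \cite{Gro,Sui,PU}.
\begin{itemize}
\item[(B1)] On $[0,1]$, the ranked lengths of the faces have the Poisson--Dirichlet law with parameter $1$.
\item[(B2)] On $[0,\infty)$, the lengths $x$ and increments $y$ of the faces form a Poisson process with intensity $x^{-1}dx\,\Pb(\beta(x)\in dy)$ on $\{y<0\}$.
\item[(B3)] Consider the minimizers of $\beta(x)+wx$, on $[0,1]$ for real $w$, or on $[0,\infty)$ for $w>0$. Almost surely, for all $w$, either the minimizer is unique or the minimizers are the two ends of a face of slope $-w$. For fixed $w$ it is almost surely unique.
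\end{itemize}
The next lemma rules out that one face is the limit of several large iterations with nearly equal rates.

\begin{Lem}\label{jumps}
Let $h_n$ and $h$ be nonincreasing functions on a compact interval, with $h$ continuous at its ends. Suppose that whenever $w_n\to w$, the distance from $h_n(w_n)$ to $\{h(w-),h(w+)\}$ tends to $0$. Then, for each $k$, the $k$-th largest jump of $h_n$ converges to that of $h$.
\end{Lem}
Proof: The hypothesis gives $h_n\to h$ at continuity points. Let $h$ have a jump of size $\Delta$ at $w$, and let $0<\varepsilon<\Delta/4$. On a small interval around $w$, for large $n$, the function $h_n$ stays within $\varepsilon$ of $\{h(w-),h(w+)\}$ and passes from near the first value to near the second. Being monotone, it has there one jump within $2\varepsilon$ of $\Delta$, and its other jumps there total at most $4\varepsilon$. Apply this to the finitely many jumps of size at least $\varepsilon_0$. Split the rest of the domain, at continuity points, into finitely many intervals on which $h$ varies by less than $2\varepsilon_0$. On these, the jumps of $h_n$ are eventually below $2\varepsilon_0$. Let $\varepsilon\to0$ and then $\varepsilon_0\to0$.\done

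We turn to the theorem. Put $\delta=m(T)/(pT)$, and call an interval \emph{long} if its length is at least $T^\gamma$.

\emph{Step 1: long saturated intervals.} By Lemma~\ref{regular}(1), $C(J)-Y(J)=(1+o_P(1))m(|J|)$ uniformly over long $J\subseteq I$. Suppose that such a $J$ is $(\lambda_0-u\delta)$-saturated, with $0\le u\le2$. By \eqref{CY},
\[
(1+o_P(1))\,m(|J|)\le u\delta\,\big|\{t\in J:r_J(t)\le\lambda_0\}\big| .
\]
Bounding the last measure by $|J|$ shows that $|J|\ge cT$ with high probability. By \eqref{edge} and the ergodic theorem, the measure equals $p|J|+o_P(T)$ uniformly. Substituting this and using \eqref{tail}, we obtain, uniformly over such $J$ and $u$,
\begin{equation}\label{long}
(|J|/T)^{-\gamma}\le u+o_P(1).
\end{equation}

\emph{Step 2: the giant iteration.} Let $\lambda^*$ be the largest $\lambda\ge0$ for which $\{t\in I:r_I(t)\ge\lambda\}$ has a long component, and let $J^*$ be such a component. Fix $\varepsilon\in(0,1)$. Since $|J^*|\le T$, \eqref{long} gives $\lambda^*<\lambda_0-(1-\varepsilon)\delta$ with high probability.

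Let $\cB=\cB(2\delta,T^\gamma)$. By Lemma~\ref{regular}(3), $|\cB\cap I|=o_P(T)$. If $\lambda^*<\lambda_0-(1+\varepsilon)\delta$, then $r_I<\lambda_0-(1+\varepsilon)\delta$ on $I\cap\cA\setminus\cB$. In that case
\[
\int_I(r-r_I)\ge(1+\varepsilon)\delta\,(pT-o_P(T))=(1+\varepsilon-o_P(1))\,m(T).
\]
But this integral equals $C(I)-X(I)=(1+o_P(1))m(T)$. Hence
\[
\lambda^*=\lambda_0-(1+o_P(1))\delta ,
\]
and \eqref{long} gives $|J^*|=T-o_P(T)$.

With high probability, every $t\in J^*\cap\cA$ with $r_I(t)>\lambda^*$ lies in $\cB$, by the maximality of $\lambda^*$. So $|\{r_I=\lambda^*\}|\ge pT-o_P(T)$. Conversely, this level set lies in $\{t\in I:r_I(t)\le\lambda_0\}$, which has measure $pT+o_P(T)$. The iteration of rate $\lambda^*$ thus has duration $pT+o_P(T)$.

By (O2), each iteration of higher rate has duration below $T^\gamma=o(b)$. Those of lower rate lie outside $J^*$. This proves (1), and for (2) it remains to study the rates below $\lambda^*$.

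\emph{Step 3: a minimization problem for the two ends.} Choose a deterministic $R=o(T)$ with $R/b\to\infty$ such that $J^*\supseteq[R,T-R)$ with high probability. For $0<\lambda<\lambda^*$, let $[s_\lambda,T-s'_\lambda)$ be the component of $\{r_I>\lambda\}$ that contains $J^*$. For $s,s'\in[0,R]$, Lemma~\ref{basic}(1) gives
\begin{equation}\label{three}
\int_I(r_I-\lambda)^+\ge\int_0^s(r_{[0,s)}-\lambda)^++\int_s^{T-s'}(r_{[s,T-s')}-\lambda)+\int_{T-s'}^T(r_{[T-s',T)}-\lambda)^+ .
\end{equation}
By Lemma~\ref{basic}(2), equality holds at $(s_\lambda,s'_\lambda)$. At this point the integrands on the two sides agree.

Let a tilde denote a quantity computed from the traffic reflected by $t\mapsto T-t$. Let $\Omega(s,s')$ be the total size of the packets with $a<s$ and $d>T-s'$, omitting those with both $a<0$ and $d>T$. By inclusion--exclusion,
\[
\int r_{[s,T-s')}=\int r_I-V([0,s))-\tilde V([0,s'))+\Omega(s,s').
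\]
So the right side of \eqref{three} equals $\int r_I-\lambda T-G_\lambda(s,s')$, where
\[
G_\lambda(s,s')=Y_\lambda([0,s))+\tilde Y_\lambda([0,s'))-\Omega(s,s').
\]
Thus $(s_\lambda,s'_\lambda)$ minimizes $G_\lambda$ on $[0,R]^2$.

\emph{Step 4: the limit of $G_\lambda$.} Every packet counted in $\Omega$ has $L>T-2R$, and has $a\in[0,s)$ or $d\in(T-s',T]$. Conversely, every packet with $L>T$ that satisfies one of these two conditions is counted, and it cannot satisfy both. So $\Omega$ lies between sums of compound Poisson processes in $s$ and $s'$, with rates $\bar F(T)$ and $\bar F(T-2R)$ respectively. These rates are asymptotically equal and of order $b^{-1/2}$. The strong law of large numbers gives, uniformly,
\[
\Omega(s,s')=\bar F(T)(s+s')+o_P\big((s+s'+b)/\sqrt b\big).
\]

Parametrize the level $\lambda=\lambda(w)$ by
\[
p(\lambda_0-\lambda)-\bar F(T)=w\sigma/\sqrt b .
\]
The definition of $b$ gives $m(T)/T-\bar F(T)\sim\sigma/\sqrt b$. Hence $\lambda^*$ corresponds to $w^*=1+o_P(1)$. Fix $K>1$, and let $\beta_T(x)=X([0,bx))/(\sigma\sqrt b)$. Apply \eqref{lin2} with $\ell=b$ at both ends. Uniformly in $w\in[\frac12,K]$ and $x,y\in[0,R/b]$,
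\begin{equation}\label{limitG}
\frac{G_{\lambda(w)}(bx,by)}{\sigma\sqrt b}=\beta_T(x)+\tilde\beta_T(y)+w(x+y)+o_P(1+x+y).
\end{equation}

By Lemma~\ref{clt}, $\beta_T$ and $\tilde\beta_T$ converge to Brownian motions $\beta$ and $\tilde\beta$. These are independent. Indeed, on any $[0,M]$ we may replace $X$ and $\tilde X$ by $Y$ and $\tilde Y$. The packets on which both of these depend have $a\in[0,Mb)$ and $d\in(T-Mb,T]$. Their mean total size is at most $Mb\,(\bar F(T-2Mb)-\bar F(T))=o(\sqrt b)$. Deleting them changes both rescaled processes by $o_P(1)$ and makes them independent.

Lemma~\ref{diffusive}, applied on dyadic ranges, shows that $\sup_x(|\beta_T(x)|-x/8)$ is tight, and likewise for $\tilde\beta_T$. Since $G_\lambda(0,0)=0$, \eqref{limitG} shows that $(s_\lambda+s'_\lambda)/b$ is bounded in probability, uniformly in $w\in(w^*,K]$.

\emph{Step 5: the durations.} For $w\in(w^*,K]$, put
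\[
h_T(w)=\frac{|\{t\in I:r_I(t)\le\lambda(w)\}|}{pb},
\]
and extend it to $[\frac12,w^*]$ by the constant $h_T(w^*+)$. Its jumps in $(w^*,K)$ are the durations, divided by $pb$, of the iterations with these levels. The agreement of the integrands in \eqref{three}, together with \eqref{lin1}, gives $h_T(w)=(s_\lambda+s'_\lambda)/b+o_P(1)$ uniformly in $w\in(w^*,K]$.

Along a subsequence of any given sequence $T\to\infty$, Skorokhod's representation makes the above convergences and bounds hold almost surely. Let $w_T\in(w^*,K]$ tend to $w$. By \eqref{limitG}, every limit point of the corresponding $(s_\lambda,s'_\lambda)/b$ minimizes $\beta(x)+\tilde\beta(y)+w(x+y)$ on $[0,\infty)^2$. Let $h(w)$ be the value of $x+y$ at a minimizer for $w\ge1$, and let $h(w)=h(1)$ for $w<1$. By (B3) and independence, the two minorants have no face slope in common. So the only possible values of $x+y$ are $h(w-)$ and $h(w+)$.

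Lemma~\ref{jumps} now shows that the ranked jumps of $h_T$ converge to the ranked lengths of the faces of both minorants with slopes in $(-K,-1)$. The iterations with $w\ge K$ have total duration at most $pb\,h_T(K)$, and $h(K)\to0$ as $K\to\infty$. Therefore $(D_2,D_3,\dots)/(pb)$ converges to the ranked lengths of all faces with slope below $-1$. By (B2), each minorant contributes an independent Poisson process of intensity
\[
x^{-1}\Pb(\beta(x)<-x)\,dx=x^{-1}Q(\sqrt x)\,dx .
\]
This proves (2).\done

\section{Proof of Theorem \ref{stop}}\label{Astop}
For $\lambda>0$, let $[s_\lambda,T)$ be the component of $\{\hat r>\lambda\}$ that ends at $T$, with $s_\lambda=T$ if there is none. In the hard-stop instance, every packet arriving in $[s,T)$ is sent in $[s,T)$. So for all $s\in[0,T]$,
\begin{align*}
\int_I(\hat r-\lambda)^+&\ge\int_0^s(r_{[0,s)}-\lambda)^++V([s,T))-\lambda(T-s)\\
&=V(I)-\lambda T-Y_\lambda([0,s)).
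\end{align*}
The components of $\{\hat r>\lambda\}$ that end before $T$ contain no life time that was cut. By Lemma~\ref{basic},
\begin{equation}\label{prefix}
(\hat r-\lambda)^+=(r_{[0,s_\lambda)}-\lambda)^+\quad\text{on }[0,s_\lambda),
\end{equation}
and equality holds above at $s=s_\lambda$. Hence $s_\lambda$ minimizes $Y_\lambda([0,s))$ on $[0,T]$.

Fix $K>0$. For $w\in[-K,K]$, put
\[
\lambda(w)=\lambda_0-\frac{w\sigma}{p\sqrt T},\qquad
h_T(w)=\frac{|\{t\in I:\hat r(t)\le\lambda(w)\}|}{pT}.
\]
Lemma~\ref{linear} applies with $\ell=R=T$, since $\gamma<1/2$. Together with \eqref{prefix}, it gives, uniformly in $w$ and $x\in[0,1]$,
\[
\frac{Y_{\lambda(w)}([0,Tx))}{\sigma\sqrt T}=\frac{X([0,Tx))}{\sigma\sqrt T}+wx+o_P(1),\qquad
h_T(w)=\frac{s_{\lambda(w)}}{T}+o_P(1).
\]
Use Lemma~\ref{clt} and Skorokhod's representation, and let $h(w)$ be a minimizer of $\beta(x)+wx$ on $[0,1]$. If $w_T\to w$, every limit point of $h_T(w_T)$ is such a minimizer, so it equals $h(w-)$ or $h(w+)$ by (B3). By Lemma~\ref{jumps}, the ranked durations of the iterations with $|w|<K$, divided by $pT$, converge to the ranked lengths of the faces with slopes in $(-K,K)$.

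The iterations with rate at most $\lambda(K)$ have total duration at most $pT\,h_T(K)$. An iteration with rate above $\lambda(-K)$ lies in one component of $\{\hat r>\lambda(-K)\}$. By \eqref{prefix}, that component either lies inside a burst, and so has length $o_P(T)$, or ends at $T$ and has length $T(1-h_T(-K))+o_P(T)$. Since $h(K)\to0$ and $h(-K)\to1$ as $K\to\infty$, these iterations do not affect the limit. The theorem follows from (B1).\done

\begin{thebibliography}{99}
\bibitem{UPE} E.~Uysal-Biyikoglu, B.~Prabhakar, and A.~El Gamal, ``Energy-efficient packet transmission over a wireless link,'' \emph{IEEE/ACM Trans. Netw.}, vol.~10, 2002.
\bibitem{ZM} M.~Zafer and E.~Modiano, ``A calculus approach to energy-efficient data transmission with quality-of-service constraints,'' \emph{IEEE/ACM Trans. Netw.}, vol.~17, 2009.
\bibitem{ZL} Q.~Zhou and N.~Liu, ``Energy-efficient data transmission with non-FIFO packets,'' arXiv:1510.01176, 2015.
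\bibitem{YDS} F.~Yao, A.~Demers, and S.~Shenker, ``A scheduling model for reduced CPU energy,'' in \emph{Proc. IEEE FOCS}, 1995.
\bibitem{LS} M.~Lifshits and E.~Setterqvist, ``Energy of taut strings accompanying Wiener process,'' \emph{Stochastic Process. Appl.}, vol.~125, 2015.
\bibitem{Sch} E.~Schertzer, ``Renewal structure of the Brownian taut string,'' \emph{Stochastic Process. Appl.}, vol.~128, 2018.
\bibitem{KLRS} \L.~Kruk, J.~Lehoczky, K.~Ramanan, and S.~Shreve, ``Heavy traffic analysis for EDF queues with reneging,'' \emph{Ann. Appl. Probab.}, vol.~21, 2011.
\bibitem{NFW} Y.~Nakahira, A.~Ferragut, and A.~Wierman, ``Minimal-variance distributed deadline scheduling,'' arXiv:2004.12280, 2020.
\bibitem{Haj} B.~Hajek, ``Balanced loads in infinite networks,'' \emph{Ann. Appl. Probab.}, vol.~6, 1996.
\bibitem{She} L.~A. Shepp, ``Covering the line with random intervals,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~23, 1972.
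\bibitem{Pop} S.~Popov, ``On transience of M/G/$\infty$ queues,'' \emph{J. Appl. Probab.}, 2025.
\bibitem{IM} Y.~Imry and S.-K. Ma, ``Random-field instability of the ordered state of continuous symmetry,'' \emph{Phys. Rev. Lett.}, vol.~35, 1975.
\bibitem{AW} M.~Aizenman and J.~Wehr, ``Rounding effects of quenched randomness on first-order phase transitions,'' \emph{Comm. Math. Phys.}, vol.~130, 1990.
\bibitem{Lac} H.~Lacoin, ``The rounding of the phase transition for disordered pinning with stretched exponential tails,'' \emph{Ann. Appl. Probab.}, vol.~27, 2017; arXiv:1405.6875.
\bibitem{Gro} P.~Groeneboom, ``The concave majorant of Brownian motion,'' \emph{Ann. Probab.}, vol.~11, 1983.
\bibitem{Sui} T.~M. Suidan, ``Convex minorants of random walks and Brownian motion,'' \emph{Teor. Veroyatnost. i Primenen.}, vol.~46, 2001.
\bibitem{PU} J.~Pitman and G.~Uribe Bravo, ``The convex minorant of a L\'evy process,'' \emph{Ann. Probab.}, vol.~40, 2012.
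\bibitem{LP} G.~Last and M.~Penrose, \emph{Lectures on the Poisson Process}. Cambridge Univ. Press, 2017.
\bibitem{NW} C.~M. Newman and A.~L. Wright, ``An invariance principle for certain dependent sequences,'' \emph{Ann. Probab.}, vol.~9, 1981.
\bibitem{dBE} N.~G. de Bruijn and P.~Erd\H{o}s, ``Some linear and some quadratic recursion formulas II,'' \emph{Indag. Math.}, vol.~14, 1952.
\end{thebibliography}
\end{document}
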